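\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{notation}{Notation}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}

\title{Minimax rates for small noise jump-diffusions\\ with dense jumps of unknown law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar jump-diffusion with noise level $\eps$ and jump intensity $\lambda$ is observed at $n$ equidistant times, where $\sqrt n\le\lambda\le n\log n$ and $\eps\lambda\to0$. The jump coefficient is known, and the jump law is arbitrary apart from a bound on its fourth moment. Under smoothness and a non-proportionality condition on the coefficients, we show that the minimax errors for the drift and diffusion parameters have the exact orders $\eps e^{2\lambda/(3n)}$ and $n^{-1/2}e^{4\lambda/(5n)}$, provided that $\limsup\lambda/(n\log n)$ is less than $3/4$ and $5/8$, respectively. Thus the rates which Kobayashi and Shimizu obtain for $\lambda=o(\sqrt n)$ are uniformly attainable exactly when $\lambda=O(n)$. From $\lambda=\frac58n\log n$ on, the diffusion parameter has no uniformly consistent estimator.
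\end{abstract}

\noindent\textbf{MSC (2020).} Primary 62M05; Secondary 62C20, 60J74.

\noindent\textbf{Keywords.} small noise asymptotics, compound Poisson process, minimax lower bound, Fisher information, empirical characteristic function.

\section{Introduction}

We study the stochastic differential equation
\begin{equation}\label{eq:sde}
dX_t=a(X_t,\mu)\,dt+\eps b(X_t,\sigma)\,dW_t+\eps c(X_{t-})\,dZ_t,\qquad X_0=x_0\in\mathbb R .
\end{equation}
The parameter $\theta=(\mu,\sigma)$ lies in $\Theta=\Theta_1\times\Theta_2$, where each $\Theta_i\subset\mathbb R^{d_i}$ is compact and convex with non-empty interior. The Wiener process $W$ is independent of the compound Poisson process $Z_t=\sum_{T_i\le t}V_i$, which has intensity $\lambda$ and jump law $F$. The data are $X_{t_0},\dots,X_{t_n}$ with $t_k=k/n$. The numbers $\eps$ and $\lambda$ are known and depend on $n$, and $F$ is a nuisance parameter. We write $x_t$ for the solution of $dx_t/dt=a(x_t,\mu)$ starting at $x_0$, and
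\[
\tau:=\lambda/n
\]
for the mean number of jumps between two observations.

Without jumps, $\mu$ and $\sigma$ can be estimated with errors of order $\eps$ and $n^{-1/2}$ (S{\o}rensen and Uchida \cite{SU}, Gloter and S{\o}rensen \cite{GS}; see \cite{LSS} for the drift under small L\'evy noise). Kobayashi and Shimizu \cite{KS} proposed to let $\lambda\to\infty$ with $\eps\lambda\to0$. For parametric jump laws, they obtain the same two rates with a threshold estimator, under conditions that include $\lambda^2/n\to0$ and a bound on the mass of $F$ near zero. Their conditions are designed so that every jump has its own sampling interval and is detected. We ask how large $\lambda$ may be when any estimator is allowed and the shape of $F$ is unrestricted, and what the rates become afterwards.

About $ne^{-\tau}$ intervals contain no jump, so one might guess that both errors grow by the factor $e^{\tau/2}$. We show that this is not attainable. In the ranges and under the assumptions of Theorems \ref{thm:lower} and \ref{thm:upper}, the minimax errors are, up to constant factors,
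\[
\eps\,e^{2\tau/3}\quad\text{for }\mu,\qquad n^{-1/2}e^{4\tau/5}\quad\text{for }\sigma .
\]
The lower bounds already hold for a known normal jump law whose variance depends on $n$. The upper bounds hold uniformly over all $F$ with bounded fourth moment. They require that $c$ is known, and that changes of $a$ and $b^2$ with the parameter are not proportional to $c$ and $c^2$ along $x_t$.

In the ergodic case, threshold estimation goes back to Shimizu and Yoshida \cite{SY}, and its efficiency was proved by Ogihara and Uehara \cite{OU}. There the mean number of jumps per interval tends to zero. Duval and Hoffmann \cite{DH} allow it to be large, for the intensity of a pure jump process with jumps $\pm1$. The effect of jumps on volatility estimation at high frequency is quantified by A\"it-Sahalia and Jacod \cite{AJ} and by Jacod and Rei{\ss} \cite{JR}. The closest minimax results are those of Cai and Jin \cite{CJ} and Kotekal and Gao \cite{KG} on a normal sample in which some means are shifted, an analogue of \eqref{eq:sde} with constant coefficients. In \cite{KG} the shifts are arbitrary, fewer than half of the observations are shifted, and the parametric rate is lost beyond $\sqrt n$ shifts. Here all but a polynomially small fraction of the increments may contain jumps. We know of no earlier minimax result for \eqref{eq:sde} in this regime.

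The exponents come from an extremal problem of the kind studied by Bickel and Collins \cite{BC}. The least Fisher information of a normal law convolved with a compound Poisson law of intensity $\tau$ has order $e^{-4\tau/3}$ for the mean and $e^{-8\tau/5}$ for the variance (Theorem \ref{thm:fisher}). The main difficulty is to use this information without knowing $F$. The Fourier coefficients which carry it may be as small as $e^{-\tau}$, and this is below their sampling error once $\tau>\frac12\log n$. We recover their phases jointly from a finite list, built by Maurey's sampling argument \cite{Pi}. We search the list with exponential weights, and the stability of these weights makes the search cost only a constant factor. That principle is borrowed from \cite{MT,Dw}. We also use empirical characteristic functions, as do \cite{CJ,JR,KG}, and residuals of Strang splitting type, as in \cite{PSD}.

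Section \ref{sec:ass} lists the assumptions. Section \ref{sec:main} defines the estimator and states the results, and Section \ref{sec:proofs} proves them. Examples follow in Section \ref{sec:ex}, and the Appendix collects the standard inequalities that we use.

\section{Assumptions and notations}\label{sec:ass}

\begin{notation}
The following symbols are used throughout.
\begin{enumerate}[label=(N\arabic*)]
\item $h:=1/n$, $L:=\log n$, $v(x,\sigma):=b(x,\sigma)^2/c(x)^2$, and $A_\ell:=e^{2\tau/(2\ell+1)}$ for $\ell=1,2$.
\item $\cP$ is the set of all laws $F$ on $\mathbb R$ with $\int z^4F(dz)\le1$.
\item $\varphi_t(x,\mu)$, $t\in\mathbb R$, is the flow of $a(\cdot,\mu)$, and $U(x):=\int_0^xdz/c(z)$.
\item $\phi_v$ is the density of $N(0,v)$. For densities, $H^2(p,p_1):=\int(\sqrt p-\sqrt{p_1})^2$ and $\cI_\ell(p):=\int(p^{(\ell)})^2/p$.
\item For $f=(f_1,\dots,f_n)$, $\|f\|_\BV:=\max_k|f_k|+\sum_{k<n}|f_{k+1}-f_k|$. This norm is submultiplicative.
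\end{enumerate}
\end{notation}

\begin{assumption}[Asymptotics]\label{as:asy}
$n\to\infty$, $\eps\lambda\to0$ and $\sqrt n\le\lambda\le n\log n$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
The functions $a(\cdot,\mu)$, $b(\cdot,\sigma)$, $c$ are $C^2$, and they and their first two derivatives are bounded uniformly in $\theta$. The functions $b$ and $c$ are bounded below by a positive constant. Moreover $a,\partial_xa$ are Lipschitz in $\mu$, and $b,\partial_xb$ are Lipschitz in $\sigma$, uniformly in $x$.
\end{assumption}

\begin{assumption}[Non-proportionality]\label{as:id}
There is $\kappa>0$ such that, for all $\theta,\theta'\in\Theta$, the functions
\[
f_1:=\{a(\cdot,\mu)-a(\cdot,\mu')\}/c,\qquad f_2:=v(\cdot,\sigma')-v(\cdot,\sigma)
\]
satisfy, along $x_t=\varphi_t(x_0,\mu)$,
\[
\max_{s,t\in[0,1]}|f_1(x_s)-f_1(x_t)|\ge\kappa|\mu-\mu'|,\qquad
\max_{s,t\in[0,1]}|f_2(x_s)-f_2(x_t)|\ge\kappa|\sigma-\sigma'| .
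\]
\end{assumption}

\begin{remark}
Many tiny jumps imitate a drift proportional to $c$ and a variance proportional to $c^2$. Assumption \ref{as:id} excludes these two directions, and is used only for the upper bounds. The balance condition $(\eps^2n)^{-1}=O(1)$ of \cite{KS} is not imposed; together with $\eps\lambda\to0$ it would force $\lambda^2/n\to0$.
\end{remark}

Constants $C$, and those implied by $O(\cdot)$, depend only on $a,b,c,\Theta,\kappa$. The symbols $o(1)$ and $O_p$, and limits of probabilities, are uniform in $(\theta,F)\in\Theta\times\cP$. Inequalities involving $n$ are meant for large $n$. In particular $\eps\le1/\lambda$, and we have $\tau\le L$.

\section{Main results}\label{sec:main}

The estimator compares residuals from different periods of time. Put
\[
Y_k(\mu):=\frac{\sqrt n}{\eps}\Big\{U\big(\varphi_{-h/2}(X_{t_k},\mu)\big)-U\big(\varphi_{h/2}(X_{t_{k-1}},\mu)\big)\Big\}.
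\]
Split $\{1,\dots,n\}$ into $B$ consecutive blocks whose sizes differ by at most one, where $B$ is a constant fixed in Lemma \ref{lem:path}. For a complex sequence $f$, let $\bar f_I$ be its average over the block $I$, and put $\osc(f):=\max_{I,I'}|\bar f_I-\bar f_{I'}|$. The initial estimator $\hat\mu^{(0)}$ is a minimizer of $\osc(Y(\mu'))$ over $\mu'\in\Theta_1$. All minimizers are chosen measurably.

A \emph{refinement step} has as inputs an index $\ell\in\{1,2\}$, an estimator $\tilde\mu\in\Theta_1$, a radius $r>0$ and a cutoff $\omega\in(0,1]$. Let $K$ be the least power of two exceeding $A_\ell$, so that $2\le K\le2n^{2/3}$. Put $u_j:=\omega j/K$. For $M\in\{1,2,4,\dots,K/2\}$, put
\[
\cB_M:=\{M,\dots,2M-1\},\qquad
\vartheta_M:=e^{-11}\min\big\{M^{-1/4},\,(K/M)^2K^{1/2-\ell}\big\}.
\]
The letter $M$ always runs through these dyadic values. With $m:=\lceil L^3\rceil$, let $\Gamma$ be the set of sequences
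\[
\gamma_j=\exp\Big(-\ii\frac\tau m\sum_{s=1}^m\sin(jy_s)\Big),\qquad y_1,\dots,y_m\in\frac{2\pi}n\{0,\dots,n-1\}.
\]
Then $|\Gamma|\le e^{2L^4}$. Define the scores
\[
\hat S_M(\gamma):=\re\sum_{j\in\cB_M}\gamma_j\,\frac1n\sum_{k=1}^ne^{\ii u_jY_k(\tilde\mu)},\qquad
\hat S_M^*:=\max_{\gamma\in\Gamma}\hat S_M(\gamma).
\]
Let $\hat M$ be the least $M$ with $\hat S_M^*\ge\vartheta_M/2$. If there is none, the step returns an arbitrary point of $\Theta$. Otherwise, let $\hat\pi$ be the probability on $\Gamma$ proportional to $\exp\{L^5\hat S_{\hat M}(\gamma)/\hat S^*_{\hat M}\}$. The step returns a minimizer of the contrast function
\[
\Psi(\theta'):=\sum_{\gamma\in\Gamma}\hat\pi(\gamma)\osc\big(G(\gamma,\theta')\big),\qquad
G_k(\gamma,\theta'):=\sum_{j\in\cB_{\hat M}}\gamma_j\,e^{\ii u_jY_k(\mu')+u_j^2v(X_{t_{k-1}},\sigma')/2},
\]
over the \emph{candidates} $\theta'\in\Theta$ with $|\mu'-\tilde\mu|\le\eps\sqrt n\,r$.

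We apply this step three times, with a constant $\omega_0$ fixed in Lemma \ref{lem:step}:
\begin{itemize}
\item $\hat\mu^{(1)}$ is the $\mu$-component returned for $(\ell,\tilde\mu,r,\omega)=(1,\hat\mu^{(0)},L,L^{-6})$;
\item $\hat\mu$ is the $\mu$-component returned for $(1,\hat\mu^{(1)},L^{-5},\omega_0)$;
\item $\hat\sigma$ is the $\sigma$-component returned for $(2,\hat\mu^{(1)},L^{-5},\omega_0)$.
\end{itemize}

\begin{theorem}[Lower bounds]\label{thm:lower}
Under Assumptions \ref{as:asy} and \ref{as:reg}, for every $\alpha<1/2$ there is $\eta>0$ such that, for large $n$ and all estimators $\check\mu,\check\sigma$,
\begin{align*}
\sup_{\theta\in\Theta,\,F\in\cP}P_{\theta,F}\Big(|\check\mu-\mu|\ge\eta\,\eps\min\{e^{2\tau/3},\sqrt n/L^2\}\Big)&\ge\alpha,\\
\sup_{\theta\in\Theta,\,F\in\cP}P_{\theta,F}\Big(|\check\sigma-\sigma|\ge\eta\min\{n^{-1/2}e^{4\tau/5},1\}\Big)&\ge\alpha .
\end{align*}
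Each bound remains true when the other parameter is known and $F$ is a suitable known centered normal law, which depends on $n$.
\end{theorem}

\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumptions \ref{as:asy} to \ref{as:id}, the following hold uniformly in $(\theta,F)\in\Theta\times\cP$.
\begin{enumerate}[label=(\roman*)]
\item If $\tau\le\frac34\log n-18\log\log n$, then $\hat\mu-\mu=O_p(\eps e^{2\tau/3})$.
\item If $\tau\le\frac58\log n-15\log\log n$, then $\hat\sigma-\sigma=O_p(n^{-1/2}e^{4\tau/5})$.
\item In all cases, $\hat\mu^{(0)}-\mu=O_p(\eps\sqrt\lambda)$.
\end{enumerate}
\end{theorem}

The two theorems immediately give the following.

\begin{corollary}
Under Assumptions \ref{as:asy} to \ref{as:id}, each of the rates $\eps$ for $\mu$ and $n^{-1/2}$ for $\sigma$ is attainable uniformly on $\Theta\times\cP$ if and only if $\lambda=O(n)$. A uniformly consistent estimator of $\sigma$ exists if $\limsup\lambda/(n\log n)<5/8$, and does not exist if $\lambda\ge\frac58n\log n$.
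\end{corollary}

The extremal problem behind these rates does not involve $n$.

\begin{theorem}[Least Fisher information]\label{thm:fisher}
There is a universal $C$ such that, for all $\tau>0$ and $\ell=1,2$,
\[
C^{-1}e^{-4\ell\tau/(2\ell+1)}\le\inf_Q\cI_\ell(\phi_1*Q)\le Ce^{-4\ell\tau/(2\ell+1)},
\]
where $Q$ runs through all compound Poisson laws of intensity $\tau$.
\end{theorem}

\begin{remark}
Beyond the range of Theorem \ref{thm:upper} (i), $\hat\mu^{(0)}$ is minimax up to a power of $\log n$. For $\sigma$, we do not determine the exact order in a window of width $15\log\log n$ below $\tau=\frac58\log n$. The results concern the worst case over $F$, and a fixed law may be easier. In \cite{KS} the coefficient $c$ may contain an unknown parameter. The lower bounds then hold a fortiori, but our upper bounds allow only an unknown bounded factor in $c$, which is absorbed into $F$. Finally, $\Gamma$ is large, and we do not propose the estimator as a practical algorithm.
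\end{remark}

\section{Proofs}\label{sec:proofs}

Let $\theta$ be the true parameter, and let $E_{k-1}$ denote expectation given the past up to $t_{k-1}$. Put
\[
v_k:=v(X_{t_{k-1}},\sigma),\qquad J_k:=\sqrt n(Z_{t_k}-Z_{t_{k-1}}),\qquad
Y_k^0:=\sqrt{nv_k}\,(W_{t_k}-W_{t_{k-1}})+J_k .
\]
For given $\ell$ and $\omega$, put $y:=u_1\sqrt nV_1$ and
\[
q_j:=Ee^{\ii u_jJ_1}=\exp\{\tau(Ee^{\ii jy}-1)\},\qquad \Sigma_M:=\sum_{j\in\cB_M}|q_j|>0 .
\]

\subsection{Inequalities}

The first lemma finds a frequency band that carries enough signal, and below which the coefficients are summable. The second property will control variances.

\begin{lemma}\label{lem:band}
For any $\tau>0$ and any jump law, there is $M$ with $\Sigma_M\ge\vartheta_M$. If $M^*$ is the least one, then
\begin{equation}\label{eq:toep}
\sum_{j,j'\in\cB_M}|q_{j-j'}|\le2M\qquad(M\le M^*).
\end{equation}
Moreover, with a universal $C$,
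\begin{equation}\label{eq:theta}
\sum_M\frac{M^{1/2-\ell}}{\vartheta_M}\le C,\qquad\max_M\frac{\sqrt M}{\vartheta_M}\le CK^\ell .
\end{equation}
\end{lemma}

\begin{proof}
The weights $p_j:=2(1-j/K)/(K-1)$, $1\le j<K$, sum to one and are at most $2/K$. Since the Fej\'er kernel is non-negative, $\sum_jp_j\cos(jy)\ge-1/(K-1)$. We have $\tau\le(\ell+\frac12)\log K\le2(K-1)$, and therefore
\[
\sum_jp_j\log|q_j|\ge-\tau-\frac\tau{K-1}\ge-\Big(\ell+\frac12\Big)\log K-2 .
\]
Also $\sum_jp_j\log(j/K)\ge(2/K)\log(K!/K^K)\ge-2$. Jensen's inequality gives
\[
\sum_{j=1}^{K-1}(j/K)^3|q_j|\ge\frac K2\sum_jp_j(j/K)^3|q_j|\ge\tfrac12e^{-8}K^{1/2-\ell}.
\]
If $\Sigma_M<\vartheta_M$ for every $M$, the left side is at most $\sum_M(2M/K)^3\vartheta_M\le8e^{-11}K^{1/2-\ell}$. This is a contradiction because $e^3>16$.

For $M\le M^*$ we have $\sum_{|j|<M}|q_j|\le1+2e^{-11}\sum_{i\ge0}2^{-i/4}\le2$, which gives \eqref{eq:toep}. Finally,
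\[
M^{1/2-\ell}/\vartheta_M\le e^{11}\{M^{3/4-\ell}+(M/K)^{5/2-\ell}\},
\]
and both bounds in \eqref{eq:theta} follow.
\end{proof}

\begin{lemma}\label{lem:phase}
For every $M$, $\max_{\gamma\in\Gamma}\re\sum_{j\in\cB_M}\gamma_jq_j\ge(1-1/L)\Sigma_M$.
\end{lemma}

\begin{proof}
Take $m$ independent copies of $y$ and round them, modulo $2\pi$, to the nearest multiple of $2\pi/n$. This defines a random $\gamma\in\Gamma$. We have $\gamma_jq_j=|q_j|e^{\ii\psi_j}$, where
\[
\psi_j=\tau\Big\{E\sin(jy)-\frac1m\sum_s\sin(jy_s)\Big\},\qquad
E\psi_j^2\le\frac{\tau^2}m+\Big(\frac{\pi\tau K}n\Big)^2\le\frac2L .
\]
Since $\cos\psi\ge1-\psi^2/2$, the bound holds on average, and hence for some $\gamma$.
\end{proof}

The next two lemmas concern the jump laws
\[
F_A:=N\Big(0,\frac{A^2}{n(1+\tau)}\Big),\qquad A\ge1 .
\]
Let $Q_A$ be the law of $J_1$ when $F=F_A$. The intervals with jumps produce a background of width about $A$. The two terms in the next bound are the information in this background and the information in the jump-free component that it covers.

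\begin{lemma}\label{lem:hide}
For $v$ in a fixed compact subset of $(0,\infty)$, $\tau>0$ and $\ell=1,2$,
\[
\cI_\ell(\phi_v*Q_A)\le C(A^{-2\ell}+Ae^{-2\tau}).
\]
In particular, $\cI_\ell(\phi_v*Q_A)\le CA^{-2\ell}$ if $1\le A\le A_\ell$.
\end{lemma}

\begin{proof}
Let $N$ be Poisson with mean $\tau$. Then $p:=\phi_v*Q_A=E\phi_{v+NA^2/(1+\tau)}=e^{-\tau}\phi_v+p_+$, where $p_+$ collects the terms with $N\ge1$. We have $\cI_\ell(\phi_w)=\ell!\,w^{-\ell}$. The Cauchy--Schwarz inequality gives
\[
\int\frac{(p_+^{(\ell)})^2}{p_+}\le\frac{2(1+\tau)^\ell}{A^{2\ell}}E[N^{-\ell};N\ge1]\le CA^{-2\ell},
\]
because $k^{-\ell}\le6\,k!/(k+\ell)!$ shows that the expectation is at most $6\min(1,\tau^{-\ell})$.

Next, $\phi_w\ge\sqrt{v/w}\,\phi_v$ for $w\ge v$, and $P(N\le2(1+\tau))\ge1/2$. Hence $p\ge\phi_v/(CA)$, and so $\int(e^{-\tau}\phi_v^{(\ell)})^2/p\le CAe^{-2\tau}$. The two estimates prove the lemma.
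\end{proof}

\begin{lemma}\label{lem:kernel}
Under Assumptions \ref{as:asy} and \ref{as:reg}, let $F=F_A$ with $1\le A\le\min\{A_1,\sqrt n/L^2\}$. Let $P_\theta(x,\cdot)$ be the law of $X_h$ given $X_0=x$, and $\tilde P_\theta(x,\cdot)$ the law of
\[
\varphi_h(x,\mu)+\eps b(x,\sigma)W_h+\eps c(x)Z_h .
\]
Then $\sup_{x,\theta}H^2(P_\theta(x,\cdot),\tilde P_\theta(x,\cdot))\le C/(nL^2)$.
\end{lemma}

\begin{proof}
We omit $\theta$, write $\varphi_t=\varphi_t(x)$, and first condition on the path of $Z$. Sums run over the jumps in $(0,h)$. Put $R:=1+\sqrt n\sum|V_i|$ and $\varrho:=h+\eps R/\sqrt n$. By the inequalities of Gronwall and Doob,
\[
\Big\|\sup_{t\le h}|X_t-\varphi_t|\Big\|_2\le C\eps R/\sqrt n,\qquad\Big\|\sup_{t\le h}|X_t-x|\Big\|_2\le C\varrho .
\]
It\^o's formula for $\xi_t:=\eps^{-1}\int_{\varphi_t}^{X_t}dz/b(z)$ gives
\[
\xi_h=W_h+\frac{c(x)}{b(x)}Z_h+\int_0^h\beta^0_t\,dt+\sum_ie_i,
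\]
where
\[
\beta_t^0=\frac{(a/b)(X_t)-(a/b)(\varphi_t)}{\eps}-\frac\eps2b'(X_t),\qquad
|e_i|\le C|V_i|\big(|X_{T_i-}-x|+\eps|V_i|\big),
\]
and $e_i$ is known at time $T_i$. Thus $\sqrt h\|\beta^0_t\|_2\le CR\varrho$ and $\|e_i\|_2\le C|V_i|\varrho$.

The last two terms of $\xi_h$ add up to $\int_0^h\beta_t\,dt$, with the adapted drift $\beta_t:=\beta^0_t+\sum_ie_i1_{\{t>T_i\}}/(h-T_i)$. Let $\mathcal G\sim N(g,1)$ with $g:=\sqrt nc(x)Z_h/b(x)=O(R)$. Lemma \ref{lem:std} (ii), Minkowski's inequality and the Cauchy--Schwarz inequality give, for the laws of these variables,
\begin{equation}\label{eq:girs}
H^2(\sqrt n\xi_h,\mathcal G)\le\frac12E\int_0^h\beta_t^2\,dt\le C\varrho^2\Big\{R^2+\frac R{\sqrt n}\sum_i\frac{|V_i|}{h-T_i}\Big\}.
\end{equation}

Now $\sqrt n\xi_h=\Lambda(\zeta)$, where $\zeta:=\sqrt n(X_h-\varphi_h)/(\eps b(x))$, $\Lambda(0)=0$ and
\[
\Lambda'(z)=\frac{b(x)}{b(\varphi_h+\eps b(x)z/\sqrt n)}\in[C^{-1},C],\qquad|\Lambda'(z)-1|\le C\Big(h+\frac{\eps|z|}{\sqrt n}\Big).
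\]
The density of $\Lambda^{-1}(\mathcal G)$ is $\phi_1(\Lambda(z)-g)\Lambda'(z)$. By Gaussian integration by parts, the relative entropy of $\mathcal G$ with respect to $\Lambda^{-1}(\mathcal G)$ equals
\[
E\Big[\tfrac12(\Lambda(\mathcal G)-\mathcal G)^2+\Lambda'(\mathcal G)-1-\log\Lambda'(\mathcal G)\Big]\le CR^2\varrho^2 .
\]
By the triangle inequality, $H^2(\zeta,\mathcal G)$ is also bounded by the right side of \eqref{eq:girs}. Under $\tilde P$, the conditional law of $\zeta$ is exactly that of $\mathcal G$.

It remains to average over $Z$, using the joint convexity of $H^2$. A jump occurs in $(h-n^{-4},h]$ with probability at most $n^{-2}$, and on that event we use $H^2\le2$. Given the number and the sizes of the jumps, labelled in random order, the times are independent and uniform, and $E[(h-T_i)^{-1};h-T_i\ge n^{-4}]=3nL$. Hence
\[
H^2(P,\tilde P)\le2n^{-2}+CL\,E[R^2n^{-2}+\eps^2R^4/n].
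\]
Here $ER^4\le CA^4(1+\tau)^2$. Also $\eps^2A^2(1+\tau)\le C/n$: for $\tau\ge1$ use $\eps\le1/(n\tau)$ and $A^2\le n$, and for $\tau\le1$ use $\eps^2\le1/n$ and $A\le e$. Therefore $H^2(P,\tilde P)\le CL^2A^2/n^2\le C/(nL^2)$.
\end{proof}

We return to a general $F\in\cP$.

\begin{lemma}\label{lem:res}
Under Assumptions \ref{as:asy} and \ref{as:reg}, $Y_k(\mu)=Y_k^0+\rho_k'+\rho_k''$. The term $\rho_k'$ is centered given $Y_k^0$ and the past up to $t_{k-1}$, and
\[
E_{k-1}|\rho_k'|^2\le C\tau/n,\qquad E_{k-1}|\rho_k''|\le C/\sqrt n .
\]
If $\tau\ge1$, then also $E_{k-1}|\rho''_k|^2\le C/n$.
\end{lemma}

\begin{proof}
By the Markov property, we may take $k=1$ and an arbitrary starting point $x$. For a predictable $f$ and $p=1,2$, compensation gives
\begin{equation}\label{eq:comp}
\Big\|\sum_{T_i\le h}|f_{T_i}||V_i|^p\Big\|_2\le(\tau+\sqrt\tau)\sup_{t\le h}\|f_t\|_2 .
\end{equation}
Hence $\sup_{t\le h}\|X_t-x\|_2\le C\{h+\eps(\sqrt h+\sqrt\tau+\tau)\}\le Cn^{-3/4}$.

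Put $\Phi(t,z):=U(\varphi_{h/2-t}(z,\mu))$ and $\chi:=\partial_xa-ac'/c$. Then $\partial_t\Phi+a\,\partial_z\Phi=0$, the derivative $\partial_z^2\Phi$ is bounded, and
\[
c(z)\partial_z\Phi(t,z)=\exp\int_0^{h/2-t}\chi(\varphi_s(z,\mu))\,ds=1+(h/2-t)\chi(x)+O\big(h^2+h|z-x|\big).
\]
Since $Y_1(\mu)=\sqrt n\{\Phi(h,X_h)-\Phi(0,x)\}/\eps$, It\^o's formula yields
\[
\frac{Y_1(\mu)}{\sqrt n}=\int_0^h(b\,\partial_z\Phi)(t,X_t)\,dW_t+O(\eps h)
+\sum_{T_i\le h}\Big\{(c\,\partial_z\Phi)(T_i,X_{T_i-})V_i+O(\eps V_i^2)\Big\}.
\]
Let $\rho_1':=\sqrt n\chi(x)\sum_{T_i\le h}(h/2-T_i)V_i$. Given $W$ and the unordered jump sizes, the jump times are independent and uniform. This proves the claims about $\rho_1'$.

The rest $\rho_1''$ has four parts. Replacing $b\,\partial_z\Phi$ by $\sqrt{v_1}$ costs $Cn^{-3/4}$ in $L^2$. The It\^o correction is $O(\eps/\sqrt n)$. By \eqref{eq:comp}, the remainder in the expansion of $c\,\partial_z\Phi$ contributes at most $CLn^{-5/4}$ in $L^2$. The last part is $O(\eps\sqrt n\sum V_i^2)$. Its $L^1$ norm is at most $C\eps\sqrt n\tau\le C/\sqrt n$. When $\tau\ge1$, \eqref{eq:comp} gives the same bound in $L^2$.
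\end{proof}

\subsection{Limit theorems}

In this subsection Assumptions \ref{as:asy} to \ref{as:id} hold. For $\theta'\in\Theta$, put
\[
\delta_k:=Y_k(\mu')-Y_k(\mu),\quad\Delta_k:=v(X_{t_{k-1}},\sigma')-v_k,\quad
D_1:=\frac{|\mu'-\mu|}{\eps\sqrt n},\quad D_2:=|\sigma'-\sigma| .
\]
Let $\bar x_t$ solve $d\bar x_t/dt=a(\bar x_t,\mu)+\eps\lambda c(\bar x_t)EV_1$ with $\bar x_0=x_0$.

\begin{lemma}\label{lem:path}
If $B$ is a sufficiently large constant, there are events $\Omega_n$ with $P(\Omega_n)\to1$ on which $\sup_t|X_t-\bar x_t|\le n^{-1/8}$, $\|(v_k)\|_\BV\le C$ and, for all $\theta'\in\Theta$,
\[
\|\delta\|_\BV\le CD_1,\quad\|\Delta\|_\BV\le CD_2,\quad\osc(\delta)\ge\kappa D_1/2,\quad\osc(\Delta)\ge\kappa D_2/2 .
\]
\end{lemma}

\begin{proof}
After compensating $Z$, the inequalities of Doob and Gronwall give $\|\sup_t|X_t-\bar x_t|\|_2\le C\eps\sqrt\lambda\le Cn^{-1/4}$. The contribution of $W$ and $Z$ to $\sum_k|X_{t_k}-X_{t_{k-1}}|$ has mean at most $C\eps(\sqrt n+\lambda)\to0$. Let $\Omega_n$ be the event that $\sup_t|X_t-\bar x_t|\le n^{-1/8}$ and that this sum is at most $1+\sup|a|$.

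Let $f_1,f_2$ be as in Assumption \ref{as:id}. Their $C^1$ norms are at most $C|\mu-\mu'|$ and $C|\sigma-\sigma'|$. By Gronwall's inequality, $U(\varphi_s(z,\mu))-U(\varphi_s(z,\mu'))=sf_1(z)+O(s^2|\mu-\mu'|)$ for $|s|\le1$. Hence
\[
\eps\sqrt n\,\delta_k=\tfrac12\{f_1(X_{t_{k-1}})+f_1(X_{t_k})\}+O(h|\mu-\mu'|),\qquad\Delta_k=f_2(X_{t_{k-1}}).
\]
This gives the bounds on the norms. On $\Omega_n$ we have $\sup_t|X_t-x_t|\le n^{-1/8}+C\eps\lambda\to0$. So, for every $t\in[0,1]$, the block $I$ whose time interval contains $t$ satisfies
\[
|\eps\sqrt n\,\bar\delta_I-f_1(x_t)|\le C(B^{-1}+o(1))|\mu-\mu'|,
\]
and similarly for $\bar\Delta_I$ and $f_2$. The constant $C$ does not depend on $B$. For large $B$, Assumption \ref{as:id} gives the last two claims.
\end{proof}

Fix $\ell$ and $\omega\le1$, and put $\mathcal E_{kj}:=\exp\{\ii u_jY_k(\mu)+u_j^2v_k/2\}$.

\begin{lemma}\label{lem:noise}
For $M\le M^*$ and $\gamma\in\Gamma$, there is a random variable $\Xi_M(\gamma)$ with
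\begin{equation}\label{eq:xi}
\|\Xi_M(\gamma)\|_p\le C\sqrt{pM/n}\qquad(2\le p\le L^4)
\end{equation}
and with the following property. For all real sequences $\delta,\Delta$ with $\omega\|\delta\|_\BV\le1$ and $\omega^2\|\Delta\|_\BV\le1$, and for all blocks $I$,
\begin{equation}\label{eq:unif}
\Big|\frac1{|I|}\sum_{k\in I}\sum_{j\in\cB_M}\gamma_j(\mathcal E_{kj}-q_j)e^{z_{kj}}\Big|\le\Xi_M(\gamma),
\qquad z_{kj}:=\ii u_j\delta_k+u_j^2\Delta_k/2 .
\end{equation}
\end{lemma}

\begin{proof}
For an integer $s\ge0$, put $\zeta_k^{(s)}:=\sum_{j\in\cB_M}\gamma_j(j/K)^s(\mathcal E_{kj}-q_j)$. Then $\zeta_k^{(s)}=g(Y_k(\mu))-E_{k-1}g(Y_k^0)$, where
\[
g(z):=\sum_{j\in\cB_M}\gamma_j(j/K)^se^{u_j^2v_k/2}e^{\ii u_jz}.
\]
The functions $g,g',g''$ are bounded by $CM$. Since $|E_{k-1}e^{\ii u_jY_k^0}|\le|q_j|$, \eqref{eq:toep} shows that $E_{k-1}|g(Y^0_k)|^2$ and $E_{k-1}|g'(Y^0_k)|^2$ are at most $CM$.

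Let $\tau\ge1$. Expand $g$ around $Y_k^0$ and use Lemma \ref{lem:res}. The term $g'(Y_k^0)\rho_k'$ is centered, so
\[
|E_{k-1}\zeta_k^{(s)}|\le C\sqrt{M/n}+CM\tau/n\le C\sqrt{M/n},\qquad
E_{k-1}|\zeta_k^{(s)}|^2\le CM+CM^2\tau/n\le CM .
\]
If $\tau\le1$, then $M\le4$, and the same final bounds follow from $E_{k-1}|\rho_k'+\rho_k''|\le C/\sqrt n$. All constants are independent of $s$. Since $|\zeta_k^{(s)}|\le CM$ and $pM\le n$, Lemma \ref{lem:std} (iii), applied to the real and imaginary parts, gives
\[
\|\mathcal M_s\|_p\le C\sqrt{pMn},\qquad\mathcal M_s:=\max_{k\le n}\Big|\sum_{k'\le k}\zeta_{k'}^{(s)}\Big| .
\]
Expanding the exponential, the double sum in \eqref{eq:unif} equals
\[
\sum_{s,t\ge0}\frac1{s!\,t!}\sum_{k\in I}(\ii\omega\delta_k)^s(\omega^2\Delta_k/2)^t\,\zeta_k^{(s+2t)} .
\]
The sequence multiplying $\zeta^{(s+2t)}$ has $\|\cdot\|_\BV\le1$. By summation by parts, the inner sum has modulus at most $2\mathcal M_{s+2t}$. Since $|I|\ge n/(2B)$, we can take $\Xi_M(\gamma):=(4B/n)\sum_{s,t}\mathcal M_{s+2t}/(s!\,t!)$.
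\end{proof}

Note that \eqref{eq:unif} holds pathwise, so $\delta$ and $\Delta$ may depend on the whole sample.

\begin{lemma}\label{lem:step}
There is a constant $\omega_0\in(0,1]$ with the following property. Suppose that
\[
A_\ell^\ell\le\sqrt n/L^{12},\qquad\omega\le\omega_0,\qquad\omega r\le L^{-5},\qquad P(|\tilde\mu-\mu|\le\eps\sqrt n\,r)\to1 .
\]
Then the point returned by the refinement step satisfies $D_\ell=O_p\big((A_\ell/\omega)^\ell/\sqrt n\big)$.
\end{lemma}

\begin{proof}
In this proof the constants $C$ do not depend on $\omega_0$. There are at most $e^{3L^4}$ pairs $(M,\gamma)$. Hence \eqref{eq:xi} with $p=L^4$, together with \eqref{eq:theta}, gives
\[
\max_{M\le M^*,\,\gamma\in\Gamma}\Xi_M(\gamma)/\vartheta_M=O_p(L^2K^\ell/\sqrt n)=O_p(L^{-10}).
\]
We work on the part of $\Omega_n$ where this maximum is at most $L^{-5}$ and $|\tilde\mu-\mu|\le\eps\sqrt n\,r$. Its probability tends to one. There $\theta$ is a candidate, and every candidate has $D_1\le2r$. For small $\omega_0$, Lemma \ref{lem:path} shows that \eqref{eq:unif} applies to the sequences $\delta,\Delta$ of any candidate, and also with $\Delta_k=-v_k$.

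\emph{Step 1: the weights are dominated by non-random ones.} Define the non-random quantities
\[
w_j:=\frac1n\sum_ke^{-u_j^2v(\bar x_{t_{k-1}},\sigma)/2},\qquad
S_M(\gamma):=\re\sum_{j\in\cB_M}\gamma_jq_jw_j,\qquad S_M^*:=\max_\gamma S_M(\gamma).
\]
Since $1-C\omega_0^2\le w_j\le1$, we have $|S_M(\gamma)|\le\Sigma_M$. By Lemma \ref{lem:phase}, for small $\omega_0$,
\begin{equation}\label{eq:smax}
S_M^*\ge(1-C\omega_0^2-1/L)\Sigma_M\ge\tfrac34\Sigma_M .
\end{equation}
Let $\pi_M$ be the probability on $\Gamma$ proportional to $\exp\{L^5S_M(\gamma)/S_M^*\}$.

Apply \eqref{eq:unif} with $\delta_k=Y_k(\tilde\mu)-Y_k(\mu)$ and $\Delta_k=-v_k$. Then $\mathcal E_{kj}e^{z_{kj}}=e^{\ii u_jY_k(\tilde\mu)}$ and $|n^{-1}\sum_ke^{z_{kj}}-w_j|\le C(\omega r+n^{-1/8})$. Hence
\begin{equation}\label{eq:score}
|\hat S_M(\gamma)-S_M(\gamma)|\le CL^{-5}(\Sigma_M+\vartheta_M)\qquad(M\le M^*,\ \gamma\in\Gamma).
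\end{equation}
At $M=M^*$, \eqref{eq:smax} and \eqref{eq:score} give $\hat S_M^*\ge\vartheta_M/2$. So $\hat M$ exists and $\hat M\le M^*$. At $M=\hat M$, \eqref{eq:score} gives
\begin{equation}\label{eq:mass}
\Sigma:=\Sigma_{\hat M}\ge\vartheta_{\hat M}/3 .
\end{equation}
The error in \eqref{eq:score} at $M=\hat M$ is therefore at most $CL^{-5}\Sigma$. By \eqref{eq:smax}, the exponents defining $\hat\pi$ and $\pi_{\hat M}$ differ by at most $C$. Thus
\begin{equation}\label{eq:dom}
\hat\pi(\gamma)\le C\pi_{\hat M}(\gamma)\qquad(\gamma\in\Gamma).
\end{equation}

\emph{Step 2: most of the weight is on correct phases.} From now on, $j$ runs through $\cB_{\hat M}$. Call $\gamma$ good if $\hat S_{\hat M}(\gamma)\ge(1-L^{-1/2})\hat S^*_{\hat M}$. The other sequences have total $\hat\pi$-mass at most $|\Gamma|e^{-L^{9/2}}\le1/2$. For a good $\gamma$, \eqref{eq:smax} to \eqref{eq:mass} give $\re\sum_j\gamma_jq_j\ge(1-C\omega_0^2-o(1))\Sigma$. Since $|\gamma_j|=1$, the Cauchy--Schwarz inequality yields
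\begin{equation}\label{eq:align}
\sum_j\big|\gamma_jq_j-|q_j|\big|\le\Big\{2\Sigma\Big(\Sigma-\re\sum_j\gamma_jq_j\Big)\Big\}^{1/2}\le C\omega_0\Sigma .
\end{equation}

\emph{Step 3: the contrast separates the candidates.} For a candidate $\theta'$, put $d:=u_{\hat M}D_1+u_{\hat M}^2D_2$. Then $d\le C\omega_0$, $|z_{kj}|\le Cd$ and $G_k(\gamma,\theta')=\sum_j\gamma_j\mathcal E_{kj}e^{z_{kj}}$. For a good $\gamma$, \eqref{eq:align} gives
\[
\sum_j\gamma_jq_je^{z_{kj}}=\sum_j\gamma_jq_j+\ii\delta_k\sum_j|q_j|u_j+\frac{\Delta_k}2\sum_j|q_j|u_j^2+O(\omega_0d\Sigma).
\]
On the right, the first term does not depend on $k$, the second is imaginary, and the third is real. By Lemma \ref{lem:path}, the oscillation of this sequence is at least
\[
\max\Big\{\frac\kappa2u_{\hat M}D_1,\frac\kappa4u_{\hat M}^2D_2\Big\}\Sigma-C\omega_0d\Sigma
\ge\Big(\frac\kappa8-C\omega_0\Big)d\Sigma\ge\frac\kappa{16}d\Sigma
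\]
for small $\omega_0$. This is the last requirement on $\omega_0$. With $\bar\Xi:=\sum_\gamma\hat\pi(\gamma)\Xi_{\hat M}(\gamma)$, \eqref{eq:unif} now gives
\[
\Psi(\theta')\ge\frac\kappa{32}d\Sigma-2\bar\Xi,\qquad\Psi(\theta)\le2\bar\Xi .
\]
So a minimizer satisfies $d\le C\bar\Xi/\Sigma$. By \eqref{eq:mass} and \eqref{eq:dom},
\[
D_\ell\le\frac d{u_{\hat M}^\ell}\le C\Big(\frac K\omega\Big)^\ell\sum_{M\le M^*}\frac1{M^\ell\vartheta_M}\sum_{\gamma\in\Gamma}\pi_M(\gamma)\Xi_M(\gamma).
\]
The weights $\pi_M$ are non-random. By \eqref{eq:xi} with $p=2$ and \eqref{eq:theta}, the double sum has expectation at most $C/\sqrt n$. Since $K\le2A_\ell$, the lemma follows.
\end{proof}

\subsection{Proof of main results}

\subsubsection{Proof of Theorem \ref{thm:lower}}

For $\mu$, take $\ell=1$, $A=\min\{A_1,\sqrt n/L^2\}$, and $\theta,\theta'$ with $\sigma=\sigma'$ and $|\mu-\mu'|=2\eta\eps A$. For $\sigma$, take $\ell=2$, $A=\min\{A_2,n^{1/4}\}$, $\mu=\mu'$ and $|\sigma-\sigma'|=2\eta A^2/\sqrt n$. Such pairs exist in $\Theta$ for small $\eta$, and $F=F_A$ belongs to $\cP$ for large $n$.

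Subtract $\varphi_h(x,\mu)$ and divide by $\eps c(x)/\sqrt n$. The laws $\tilde P_\theta(x,\cdot)$ and $\tilde P_{\theta'}(x,\cdot)$ then become two members of the family $p_{s,v}:=(\phi_v*Q_A)(\cdot-s)$. They differ only in $s$ when $\ell=1$, and only in $v$ when $\ell=2$. In both cases the difference is at most $C\eta A^\ell/\sqrt n$. Since $\partial_sp=-p'$ and $\partial_vp=p''/2$, we have
\[
\|\partial_s\sqrt p\|_{L^2}^2=\cI_1(p)/4,\qquad\|\partial_v\sqrt p\|_{L^2}^2=\cI_2(p)/16 .
\]
Integrating along the segment, Lemma \ref{lem:hide} gives $H(\tilde P_\theta(x,\cdot),\tilde P_{\theta'}(x,\cdot))\le C\eta/\sqrt n$. By Lemma \ref{lem:kernel},
\[
\sup_xH(P_\theta(x,\cdot),P_{\theta'}(x,\cdot))\le C(\eta+1/L)/\sqrt n .
\]
By Lemma \ref{lem:std} (i), the total variation distance between the two laws of the sample is at most $C(\eta+1/L)$. For small $\eta$ and large $n$, this is at most $1-2\alpha$. The events that an estimator is closer to one of the two values than half their distance are disjoint. The two error probabilities therefore add up to at least $2\alpha$. \qed

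\subsubsection{Proof of Theorem \ref{thm:upper}}

The $J_k$ are independent and identically distributed, with variance at most $n\tau$. Hence $E\osc(J)\le C\sqrt\tau$. The Brownian parts of the $Y_k^0$ are martingale differences with bounded variance. With Lemma \ref{lem:res} and $\tau\ge n^{-1/2}$, we obtain $E\osc(Y(\mu))\le C\sqrt\tau$. For $\mu'=\hat\mu^{(0)}$ we have, on $\Omega_n$,
\[
\kappa D_1/2\le\osc(\delta)\le2\osc(Y(\mu)).
\]
Thus $D_1=O_p(\sqrt\tau)$, which is (iii).

The conditions in (i) and (ii) say that $A_1\le\sqrt n/L^{12}$ and $A_2^2\le\sqrt n/L^{12}$, respectively, and the second implies the first. Since $\sqrt\tau=o(L)$, Lemma \ref{lem:step} applies to the first refinement step. It gives
\[
|\hat\mu^{(1)}-\mu|/(\eps\sqrt n)=O_p(L^6A_1/\sqrt n)=O_p(L^{-6}).
\]
So the lemma applies again with $\tilde\mu=\hat\mu^{(1)}$, $r=L^{-5}$ and $\omega=\omega_0$. For $\ell=1$ it gives $\hat\mu-\mu=O_p(\eps A_1)$. For $\ell=2$ it gives $\hat\sigma-\sigma=O_p(A_2^2/\sqrt n)$. \qed

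\subsubsection{Proof of Theorem \ref{thm:fisher}}

The upper bound is Lemma \ref{lem:hide} with $A=A_\ell$. For the lower bound, apply Lemma \ref{lem:band} with $\omega=1$ and $J_1\sim Q$. Put $p:=\phi_1*Q$, $M:=M^*$ and $g(z):=\sum_{j\in\cB_M}(|q_j|/q_j)e^{\ii u_jz}$. By \eqref{eq:toep}, $\int|g|^2p\le2M$. Integration by parts gives
\[
\Big|\int g\,p^{(\ell)}\Big|=\sum_{j\in\cB_M}u_j^\ell e^{-u_j^2/2}|q_j|\ge e^{-1/2}(M/K)^\ell\vartheta_M .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:theta},
\[
\cI_\ell(p)\ge\frac{(M^{\ell-1/2}\vartheta_M)^2}{2eK^{2\ell}}\ge C^{-1}A_\ell^{-2\ell},
\]
as claimed. \qed

\section{Examples}\label{sec:ex}

The class $\cP$ requires no density, no sign condition and no bound on the mass near zero. After rescaling, it contains all the examples of \cite{KS}, as well as gamma laws of any shape and discrete laws. We therefore illustrate only the conditions on the coefficients. In both examples $\Theta_1$ and $\Theta_2$ are compact intervals in $(0,\infty)$.

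\begin{example}[Square-root diffusion]
Let $x_0>0$, $c=1$, $a(x,\mu)=-\mu g(x)$ and $b(x,\sigma)=\sigma\sqrt{g(x)}$. Here $g$ is smooth, bounded with bounded derivatives, bounded away from zero, and equal to $x$ on a neighborhood of all the paths $x_t=x_0e^{-\mu t}$, $0\le t\le1$. With probability tending to one, $X$ stays in this neighborhood and solves
\[
dX_t=-\mu X_t\,dt+\eps\sigma\sqrt{X_t}\,dW_t+\eps\,dZ_t .
\]
Along the path, $f_1(x)=(\mu'-\mu)x$ and $f_2(x)=(\sigma'^2-\sigma^2)x$, so Assumption \ref{as:id} holds. Let $\lambda=\beta n\log n$ and $\eps\lambda\to0$. The minimax error for $\mu$ has order $\eps n^{2\beta/3}$ when $0<\beta<3/4$, and that for $\sigma$ has order $n^{4\beta/5-1/2}$ when $0<\beta<5/8$. At $\beta=5/8$ the expected number of intervals without a jump is still $n^{3/8}$, and yet $\sigma$ has no uniformly consistent estimator.
\end{example}

\begin{example}[State-dependent jump coefficient]
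Let $a=\mu$ and $b=\sigma$, and let $c$ satisfy Assumption \ref{as:reg} with $c'(x_0)\ne0$. Then $f_1=(\mu-\mu')/c$ and $f_2=(\sigma'^2-\sigma^2)/c^2$, so Assumption \ref{as:id} holds. If $\lambda/n$ is any positive constant and $\eps n\to0$, the rates $\eps$ and $n^{-1/2}$ are attained uniformly over $\cP$, even when most increments contain several jumps.
\end{example}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:std}
\begin{enumerate}[label=(\roman*)]
\item Suppose that two Markov chains have the same starting point, and that their kernels satisfy $\sup_xH^2(P(x,\cdot),P'(x,\cdot))\le s\le2$. Then the laws of their first $n$ steps are within $\sqrt{ns}$ in total variation.
\item Let $\beta$ be progressively measurable with $E\int_0^h\beta_t^2dt<\infty$. Then the squared Hellinger distance between the laws of $W_h+\int_0^h\beta_tdt$ and $W_h$ is at most $\frac12E\int_0^h\beta_t^2dt$.
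\item Let $(m_k)_{k\le n}$ be a real martingale with $m_0=0$, increments bounded by $D$, and predictable quadratic variation at most $V$. Then $\|\max_k|m_k|\|_p\le C(\sqrt{pV}+pD)$ for $p\ge2$, with a universal $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Integrate out the coordinates, starting from the last one. The Hellinger affinity of the two laws is at least $(1-s/2)^n\ge1-ns/2$, and total variation is at most $H$.

(ii) The relative entropy of the law of $W+\int_0^\cdot\beta_tdt$ with respect to Wiener measure is at most $\frac12E\int_0^h\beta_t^2dt$; see Lehec \cite[Proposition 1]{Le}. Passing to the endpoint does not increase relative entropy, and $H^2$ is at most the relative entropy.

(iii) Integrate Freedman's inequality \cite[Theorem 1.6]{Fr}, which gives $P(\max_k|m_k|\ge t)\le2\exp\{-t^2/(2V+2Dt)\}$.
\end{proof}

\end{document}
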